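# CONDITIONAL MODE ESTIMATION UNDER COVARIATE-DEPENDENT LEFT TRUNCATION FOR FUNCTIONAL REGRESSORS WITH A GAUSSIAN REFERENCE MEASURE

Claude

*Autonomous unpublished manuscript*

We estimate the conditional mode of a left-truncated response given a covariate in a Hilbert space. The covariate has an unknown density with respect to a known Gaussian measure with eigenvalues of order $k^{-a}$, $a>1$. The truncation variable and the response are independent given the covariate. Neither the truncation law nor the covariate density needs to be continuous in the covariate. The conditional density, normalized on the search interval, has Hölder smoothness $b_1>1$ in the covariate and $b_2$ in the response, and a peak of even order $j\le b_2$.

Put $h=(\ln n)^{-(a-1)/2}$ and $\kappa=(b_2-1)/(b_2(j-1))$, and suppose that the density of the usable observations is at least $n^{-1/5}$. If this density varies by a factor at most $\exp((\ln n)^\vartheta)$, with $\vartheta<2/(b_1+1)$, we obtain the almost sure rate $h^{\kappa b_1}$, uniformly over sets of Gaussian measure arbitrarily close to one. If it may vary by a factor $n^\eta$, $0<\eta\le1$, the rate is $h^{\kappa(b_1-(b_1-1)/a)}$. Both rates are minimax optimal. Both are faster than $h^{1/j}$, the limit of the known local linear bound.

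*Keywords:* functional regressors, covariate-dependent truncation, conditional mode, almost sure convergence, minimax rate

*Classification:* 62G07, 62G20, 62R10, 62C20

## 1. INTRODUCTION

The conditional mode predicts a real response $Y$ from a curve $X$ by its most likely value. In duration studies the response is often left truncated: a unit enters the sample only if $Y\ge T$ for some random variable $T$. The entry time $T$ may well depend on the same curve as the response.

For complete functional data, uniform rates for the kernel conditional mode were obtained in [7]. Under left truncation, [14] treated the conditional mode with a finite dimensional covariate, and [9] treated conditional quantiles with a functional one. Truncation that depends on a real covariate was studied in [10].

The closest work is that of Boudada and Leulmi [4]. They assume that $T$ is independent of $(X,Y)$, and their Theorem 4.6 gives, for a local linear estimator,

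$$\sup_{x}|\theta_n(x)-\theta(x)|^j=O(h_K^{b_1})+O(h_H^{b_2})+O_{a.s.}\left(\sqrt{\frac{\ln d_n}{nh_H\Phi(h_K)}}\right).\tag{1}$$

Here $h_K,h_H$ are bandwidths, $\Phi$ is a small ball probability and $d_n$ is a covering number. In a normed space their Hölder condition is useful only for $b_1\le1$, since a larger exponent forces the derivative in $x$ to vanish. For a Gaussian covariate with eigenvalues of order $k^{-a}$, the requirement $n\Phi(h_K)\to\infty$ keeps $h_K$ above a multiple of

$$h=h_n:=(\ln n)^{-(a-1)/2}.$$

So (1) cannot give a better rate than $h^{1/j}$, however smooth the model is.

Higher smoothness has been used in regression with complete data. Pointwise local linear results are given in [3, 8]. The local polynomial bound of [11] yields polynomial rates for infinitely smooth functions, while at finite smoothness its bias term carries a power of the projection dimension. Mean square results based on Hermite polynomials appear in [1], and lower bounds based on small ball probabilities in [5, 12].

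We improve (1) for covariates that have a density with respect to a known Gaussian measure with polynomially decreasing eigenvalues. We allow $T$ to depend on $X$ in a merely measurable way, subject to the overlap condition (U3) below, and we make use of any smoothness $b_1>1$. The optimal exponent then depends on how unevenly the truncation selects the curves. It is $b_1$ under moderately uneven selection, and falls to $b_1-(b_1-1)/a$ when the selection density may vary by a power of $n$. The setting of [4] is a general semi-metric space. Remark 4.4 shows that small ball probabilities alone cannot give such a gain.

Section 2 describes the model and the estimator. Section 3 gives the uniform rates for the conditional density and the conditional mode. Section 4 contains the lower bounds and Section 5 some examples. The lemmas are proved in the Appendix.

## 2. MODEL AND ESTIMATION

Let $\mathcal F$ be a separable Hilbert space with orthonormal basis $(e_k)$. Write $x_k=\langle x,e_k\rangle$, and let $P_i$ be the projection on the first $i$ coordinates. Let $\gamma$ be the known measure under which the $x_k$ are independent $\mathcal N(0,\lambda_k)$, and put $\|x\|_\gamma^2=\sum_kx_k^2/\lambda_k$.

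The triplet $(X,Y,T)$ has law $\mathbb P$, with $\mu=\mathbb P(Y\ge T)>0$. We observe $n$ independent triplets $(X_i,Y_i,T_i)$ drawn from its conditional law given $Y\ge T$. Probability and expectation for this sample are denoted by $\mathbf P$ and $\mathbf E$. The covariate $X$ has density $p$ with respect to $\gamma$. Given $X=x$, the variables $Y$ and $T$ are independent, $Y$ has density $f(\cdot|x)$, and $T$ has distribution function $G(\cdot|x)$.

The conditional mode $\theta(x)$ maximizes $f(\cdot|x)$ over a fixed interval $[c,d]$. Set

$$\pi(x)=\int_c^df(y|x)\,\mathrm dy,\qquad g(y|x)=\frac{f(y|x)}{\pi(x)},\qquad \rho(x)=\frac{p(x)G(c|x)\pi(x)}{\mu}.$$

Then $\theta(x)$ also maximizes $g(\cdot|x)$. As in landmark analysis [2], we use only the units for which $\delta_i:=1_{\{T_i\le c\le Y_i\le d\}}$ equals one. This event implies $Y_i\ge T_i$, so conditional independence gives, for bounded measurable $\varphi$,

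$$\mathbf E\,[\delta_1\varphi(X_1,Y_1)]=\int\rho(x)\int_c^d\varphi(x,y)g(y|x)\,\mathrm dy\,\gamma(\mathrm dx).\tag{2}$$

Thus $\rho$ is the density of the usable observations. We never estimate it.

For $b>1$, $l=\lceil b\rceil-1$ and a function $\varphi$ on $\mathcal F$ or on $[c,d]$, define

$$|\varphi|_b=\max_{0\le i\le l}\sup_x\|\nabla^i\varphi(x)\|+\sup_{x\ne x'}\frac{\|\nabla^l\varphi(x)-\nabla^l\varphi(x')\|}{\|x-x'\|^{b-l}},$$

where Fréchet derivatives carry the operator norm. Fix $b_1,b_2>1$, $M\ge1$, $r_0>0$ and a nonempty set $\mathcal S\subset\mathcal F$. Put $\ell=\lceil b_1\rceil-1$ and $V=\{x:\operatorname{dist}(x,\mathcal S)<r_0\}$. Let $\mathcal C$ be the class of measurable functions $\varphi(y|x)$ on $[c,d]\times\mathcal F$ such that

$$|\varphi(y|\cdot)|_{b_1}\le M\quad(y\in[c,d]),\qquad|\varphi(\cdot|x)|_{b_2}\le M\quad(x\in\mathcal S).$$

The estimator uses a number $m=m_n$ with $(\ln\ln n)^2\le m\le\ln n$. Set

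$$\tau_n=\min\Big(1,\frac{m\ln\ln n}{\ln n}\Big),\qquad\varepsilon_n=h^{b_1}\tau_n^{(b_1+1)/2},\qquad D=\lceil\varepsilon_n^{-2/(a-1)}\rceil,\qquad J=\lfloor c_0\ln n\rfloor .$$

Let $Z$ have independent coordinates $\mathcal N(0,\min(\lambda_k,\lambda_J))$, and let $\nu_w$ be the law of $w+Z$. With $A=(\ell+1)\sqrt{2M+8\ell}$, define

$$W=\{w\in P_D\mathcal F:\ \|w\|_\gamma\le A\sqrt J,\ \operatorname{dist}(w,\mathcal S)\le r_0/2\},\qquad K_w=1_V\min\Big(\frac{\mathrm d\nu_w}{\mathrm d\gamma},n^{1/8}\Big).$$

The constant $c_0>0$ is fixed in (10) below. Let $W_n$ be an $\varepsilon_n$-net of $W$ of minimal size.

Let $k_n$ be the largest integer with $(D+1)^{k_n}\le n^{1/10}$. Consider the polynomials $q$ of degree at most $k_n$ in the first $D$ coordinates with $Eq(Z)^2\le n$. Take a minimal $n^{-2}$-net of this set in $L^2(\nu_0)$, and clip its elements at $\pm M$. Call the resulting family $\mathcal Q$, and put $\mathcal Q_w=\{q(\cdot-w):q\in\mathcal Q\}$. A volume bound gives $\ln|\mathcal Q|\le n^{1/8}$ for large $n$.

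Finally, split $[c,d]$ into $\lceil(d-c)/\varepsilon_n\rceil$ equal intervals $I$. Write $\varphi_I(x)=|I|^{-1}\int_I\varphi(y|x)\,\mathrm dy$.

**Step 1.** Let $\alpha=C_0\varepsilon_n$, with $C_0$ from Lemma 3.3. For each $I$, each $w\in W_n$, $q,q'\in\mathcal Q_w$ and $\sigma=\pm1$, set

$$\Gamma_n(q,q',\sigma)=\frac1n\sum_{i=1}^n\delta_iK_w(X_i)\,1_{\{\sigma(q'-q)(X_i)>2\alpha\}}\left[\sigma\Big(\frac{1_I(Y_i)}{|I|}-q(X_i)\Big)-\alpha\right].$$

Let $\hat q_{I,w}$ minimize $\max_{q',\sigma}\Gamma_n(q,q',\sigma)$ over $q\in\mathcal Q_w$. This is a minimum distance rule in the manner of Yatracos [18], with a tolerance $\alpha$.

**Step 2.** Let $g_n\in\mathcal C$ minimize, up to $\varepsilon_n$, the quantity

$$\max_{I}\max_{w\in W_n}\Big|\int(\varphi_I-\hat q_{I,w})\,\mathrm d\nu_w\Big|,\qquad\varphi\in\mathcal C.\tag{3}$$

For $x\in\mathcal S$, let $\theta_n(x)$ be a maximizer of $g_n(\cdot|x)$ on $[c,d]$.

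**Remark 2.1.** Step 1 has finitely many possible outcomes, so the estimators are measurable once a choice is fixed for each outcome. They use $\gamma$, $\mathcal S$, $m$ and the constants above, but not $p$, $G$ or $\mu$. They are designed to determine the optimal rates, and we do not claim that they can be computed efficiently.

## 3. UNIFORM ALMOST SURE CONVERGENCE

### 3.1. Conditional density function estimator

We work under the following assumptions.

**(U1)** The sequence $(\lambda_k)$ is nonincreasing, and $\lambda_k\asymp k^{-a}$ for some $a>1$.

**(U2)** $\|P_ix\|_\gamma^2\le Mi$ for all $x\in\mathcal S$ and $i\ge1$.

**(U3)** There are numbers $\rho_-\ge n^{-1/5}$ and $\rho_+\in[\rho_-,e^{m}\rho_-]$ such that

$$\gamma\big(V\cap\{\rho<\rho_-\}\big)\le\frac1n,\qquad\int_{V\cap\{\rho>\rho_+\}}\rho\,\mathrm d\gamma\le\frac1n .$$

**(U4)** $\pi>0$ on $V$, and $g$ coincides on $[c,d]\times V$ with a member of $\mathcal C$, also denoted by $g$.

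**Remark 3.1.** By the strong law of large numbers, the $\gamma$-measure of the largest set allowed by (U2) tends to one as $M\to\infty$. Assumption (U3) restricts only the size of $\rho$. It holds for large $n$ whenever $\rho$ lies between two positive constants on $V$.

Put

$$v_n=h^{b_1}+h^{1/a}\varepsilon_n^{1-1/a}.$$

**Theorem 3.2.** In the model of Section 2, there are constants $C$ and $n_0$, not depending on the law of $(X,Y,T)$, such that (U1)–(U4) imply, for $n\ge n_0$,

$$\mathbf P\Big(\sup_{x\in\mathcal S}\sup_{y\in[c,d]}|g_n(y|x)-g(y|x)|>Cv_n\Big)\le\exp(-n^{1/5}).$$

The proof rests on three lemmas. The first approximates smooth functions outside a set too small for $\rho$ to inflate. The second controls Step 1. The third recovers point values from Gaussian averages.

**Lemma 3.3.** Under (U1), there are constants $C_0$ and $C$ such that, for large $n$, every $\varphi$ with $|\varphi|_{b_1}\le M$ admits $q\in\mathcal Q$ with

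$$E\big(|\varphi(Z)-q(Z)|-C_0\varepsilon_n\big)_+\le Ce^{-2m}.$$

**Lemma 3.4.** Under (U1)–(U4), for large $n$ and with probability at least $1-\exp(-n^{1/5})$,

$$\max_I\max_{w\in W_n}\int|\hat q_{I,w}-g_I|\,\mathrm d\nu_w\le C\varepsilon_n .$$

**Lemma 3.5.** Assume (U1) and (U2). If $|\Delta|_{b_1}\le2M$ and $\sup_{w\in W}|E\Delta(w+Z)|\le C'\varepsilon_n$, then $\sup_{\mathcal S}|\Delta|\le Cv_n$ for large $n$, where $C$ may depend on $C'$ but not on $\Delta$.

*Proof of Theorem 3.2.* On the event of Lemma 3.4, the criterion (3) is $O(\varepsilon_n)$ at $g$, and hence at $g_n$. For each $I$, the function $\Delta=(g_n-g)_I$ therefore satisfies $|\Delta|_{b_1}\le2M$ and $|E\Delta(w+Z)|\le C\varepsilon_n$ on $W_n$. The last bound extends to $W$ because $\Delta$ is Lipschitz. Lemma 3.5 gives $|(g_n-g)_I(x)|\le Cv_n$ for all $I$ and $x\in\mathcal S$. For such $x$, both $g_n$ and $g$ are $M$-Lipschitz in $y$, and $|I|\le\varepsilon_n\le v_n$. The result follows. □

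### 3.2. Conditional mode estimator

We add a quantitative form of the uniqueness and flatness conditions used in [4, 7].

**(U5)** For an even integer $j$ with $2\le j\le b_2$, and for all $x\in\mathcal S$ and $y\in[c,d]$,

$$g(\theta(x)|x)-g(y|x)\ge M^{-1}|y-\theta(x)|^j .$$

Set $\kappa=\dfrac{b_2-1}{b_2(j-1)}$. Then $\kappa\ge1/j$, with equality when $b_2=j$.

**Theorem 3.6.** In the model of Section 2 and under (U1)–(U5), for large $n$,

$$\mathbf P\Big(\sup_{x\in\mathcal S}|\theta_n(x)-\theta(x)|>Cv_n^{\kappa}\Big)\le\exp(-n^{1/5}),$$

uniformly over the laws satisfying these assumptions. If the assumptions hold for all large $n$, the error is thus $O_{a.s.}(v_n^\kappa)$. In particular:

i) if $m_n=(\ln n)^\vartheta$ with $0<\vartheta<2/(b_1+1)$, then

$$\sup_{x\in\mathcal S}|\theta_n(x)-\theta(x)|=O_{a.s.}\big(h^{\kappa b_1}\big);$$

ii) if $m_n=\eta\ln n$ with $0<\eta\le1$, then

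$$\sup_{x\in\mathcal S}|\theta_n(x)-\theta(x)|=O_{a.s.}\big(h^{\kappa(b_1-(b_1-1)/a)}\big).$$

*Proof.* Work on the event where the error in Theorem 3.2 is at most $Cv_n$. Fix $x\in\mathcal S$ and put $u=g_n(\cdot|x)-g(\cdot|x)$. Each $y\in[c,d]$ is an endpoint of a subinterval of length $v_n^{1/b_2}$. On this subinterval the Taylor polynomial of $u$ at $y$ is bounded by $Cv_n$, because $|u|\le Cv_n$ and $|u|_{b_2}\le2M$. Equivalence of norms on polynomials of fixed degree gives $|u'(y)|\le Cv_n^{1-1/b_2}$. Since $\theta_n(x)$ maximizes $g_n(\cdot|x)$, assumption (U5) yields

$$M^{-1}|\theta_n(x)-\theta(x)|^j\le u(\theta_n(x))-u(\theta(x))\le Cv_n^{1-1/b_2}|\theta_n(x)-\theta(x)|.$$

This proves the probability bound, and the Borel–Cantelli lemma gives the almost sure bound.

The second term of $v_n$ is at most the first if and only if $\tau_n^{b_1+1}\le(\ln n)^{1-b_1}$. In case i) this holds for large $n$. In case ii), $\tau_n=1$ for large $n$, so $v_n\asymp h^{b_1-(b_1-1)/a}$. □

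Since $b_1-(b_1-1)/a>1$ and $\kappa\ge1/j$, both rates are faster than $h^{1/j}$ by a power of $\ln n$.

## 4. OPTIMALITY OF THE RATES

Let $\mathcal P_n(m)$ be the set of laws of the model of Section 2 that satisfy (U3)–(U5) at sample size $n$.

**Theorem 4.1.** Assume (U1) and (U2), that $\mathcal S$ is a Borel set with $\gamma(\mathcal S)>0$, and that $M$ is large enough. Let $v=h^{b_1}$ in case i) of Theorem 3.6, and $v=h^{b_1-(b_1-1)/a}$ in case ii). There are $x^\circ\in\mathcal S$ and $c_1>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P_n(m_n)}\mathbf P\big(|\tilde\theta-\theta(x^\circ)|\ge c_1v^\kappa\big)\ge\frac12,$$

where the infimum is over all estimators. This remains true if $X$ is known to have law $\gamma$.

We first fix some notation. By the strong law of large numbers, $\mathcal S$ contains a point $x^\circ$ with $\|P_ix^\circ\|_\gamma^2/i\to1$.

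Put $K=\lfloor\eta\ln n/15\rfloor$, with $\eta=1$ in case i). A ball of radius $t$ in $\mathbb R^K$ has volume at most $(2\pi et^2/K)^{K/2}$, and the density of the first $K$ coordinates under $\gamma$ is at most $(2\pi\lambda_K)^{-K/2}$. Moreover $K\lambda_K\asymp h^2$. So for $r=c_2h$, with $c_2>0$ small enough,

$$\sup_z\gamma\big(\|P_Kx-z\|\le12r\big)\le\Big(\frac{144\,e\,r^2}{K\lambda_K}\Big)^{K/2}\le n^{-3}.\tag{4}$$

Let $\beta(x)\in[0,1]$ be a smooth function of $\|x\|^2$, equal to one for $\|x\|\le1$ and to zero for $\|x\|\ge2$. All its derivatives are bounded.

Let $\theta_0=(c+d)/2$, and choose $c_3,c_4>0$ so that $g_0(y)=c_3-c_4(y-\theta_0)^j$ is a strictly positive probability density on $[c,d]$. Let $f_0$ equal $g_0/2$ on $[c,d]$, $1/4$ on $(d,d+2]$ and zero elsewhere. Let $H$ be smooth, odd and supported in $[-1,1]$, with $H(t)=t$ for $|t|\le1/2$. For $\psi:\mathcal F\to\mathbb R$, define

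$$f_\psi(y|x)=f_0(y)+\frac{c_*}{2}\,\psi(x)\,H\Big(\frac{y-\theta_0}{v^{1/b_2}}\Big).$$

**Lemma 4.2.** Let $M$ be large enough. For each $C_1$ there are $c_*,c_1>0$ with the following property. If $v$ is small and

$$|\psi|_{b_1}\le C_1,\qquad\sup_{\mathcal S}|\psi|\le C_1v,\qquad\psi(x^\circ)\ge v/C_1,\tag{5}$$

then $f_\psi$ is a conditional density with $\pi=1/2$ that satisfies (U4), (U5) and $\theta(x^\circ)\ge\theta_0+2c_1v^\kappa$. The density $f_0$ satisfies (U4) and (U5) with $\theta\equiv\theta_0$.

The next lemma constructs a selection probability that hides a perturbation of the response. Correlated perturbations of a regression function and a selection probability are used in the lower bounds of [16].

**Lemma 4.3.** In case ii), for large $n$, there are random functions $\psi$ and $B$ on $\mathcal F$ such that:

a) every realization satisfies (5), with $C_1$ independent of $n$, and $9^{-K}/4\le B\le3/4$;

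b) $E[B(x)\psi(x)]=0$ for all $x$ outside a fixed set of $\gamma$-measure at most $2n^{-2}$;

c) the pairs $(\psi(x),B(x))$ are mutually independent over any finite set of points whose projections $P_Kx$ are pairwise more than $12r$ apart.

*Proof of Theorem 4.1.* We use Le Cam's method; see [17]. In all the laws below, $X$ has law $\gamma$. It suffices to find a null law with density $f_0$, and a mixture of laws with densities $f_\psi$ satisfying (5), all in $\mathcal P_n(m_n)$, whose sample distributions are at total variation distance $o(1)$. Indeed, the two error probabilities of the test $\{\tilde\theta\ge\theta_0+c_1v^\kappa\}$ then add up to at least $1-o(1)$, and Lemma 4.2 gives the claim.

i) Take $T\equiv c$, so that $\rho=1/2$, and $\psi(x)=r^{b_1}\beta(P_K(x-x^\circ)/r)$. Then (5) holds. By (4), the total variation distance is at most $n^{-2}$.

ii) Draw $(\psi,B)$ from Lemma 4.3. Given $X=x$, let $Y$ have density $f_\psi(\cdot|x)$. Independently, let $T=c$ with probability $B(x)$ and $T=d+1$ otherwise. For the null law, use $f_0$ and the probability $EB(x)$. In all cases $\mu\ge1/4$ and $9^{-K}/8\le\rho\le2$. Since $9^K\le n^{0.15\eta}$, assumption (U3) holds for large $n$.

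Consider $8n$ draws before truncation. For each draw, reveal $X$, and reveal $(Y,T)$ if $Y\ge T$. With probability tending to one, uniformly over these laws, at least $n$ draws satisfy $Y\ge T$, and the first $n$ of them form the sample. So it suffices to compare the distributions of the revealed data.

Given $X=x$ and $(\psi,B)$, one draw has three possible outcomes:

- $T=c$, with subdensity $B(x)f_\psi(y|x)$;
- $T=d+1\le Y$, with subdensity $(1-B(x))f_0(y)$;
- truncation, with probability $3(1-B(x))/4$.

This distribution is affine in $(B(x),B(x)\psi(x))$. By b), its average equals the null distribution when $x$ is outside the exceptional set. By c), the outcomes are independent under the mixture, given the covariates, when the latter are separated. The covariates have the same law under both hypotheses. By (4), the total variation distance is therefore at most $16n\cdot n^{-2}+(8n)^2n^{-3}\to0$. □

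**Remark 4.4.** Small ball probabilities alone cannot give a gain from $b_1>1$. Let $X'$ have law $\gamma$. Put $X=2^{-k}e_k$ when $2^{-k}<\|X'\|\le2^{1-k}$ with $k\ge2$, and $X=e_1/2$ otherwise. At the origin, $X$ and $X'$ have the same small ball probabilities up to a factor two in the radius.

Take $\mathcal S=\{0\}$, $x^\circ=0$, $T\equiv c$, an integer $i$ with $r/2<2^{-i}\le r$, and

$$\psi(x)=\sin\Big(2^{-i}\Big(1-\sum_{k\le i}2^kx_k\Big)\Big).$$

Then (5) holds with $v=h$ for every $b_1$, and $\mathbb P(\psi(X)\ne0)\le n^{-3}$ by (4). The proof of case i) shows that no estimator has a minimax rate faster than $h^\kappa$ for this design.

## 5. EXAMPLES

In these examples (U1), (U2), (U4) and (U5) are assumed, and $\pi$ is bounded away from zero on $V$.

**Example 1.** Let $X$ be a Brownian motion in $L^2[0,1]$ and $\gamma$ its law, so that $a=2$. Suppose that $\inf_VG(c|\cdot)>0$. This includes independent truncation with $G(c)>0$. Case i) applies. For $j=2$, the rates are as follows.

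| Smoothness | Limit of (1) | Case i) | Case ii) |
|---|---|---|---|
| $b_1=b_2=2$ | $(\ln n)^{-1/4}$ | $(\ln n)^{-1/2}$ | $(\ln n)^{-3/8}$ |
| $b_1=b_2=4$ | $(\ln n)^{-1/4}$ | $(\ln n)^{-3/2}$ | $(\ln n)^{-15/16}$ |

The last column gives, for comparison, the optimal rate over the larger class of case ii).

**Example 2.** Let $X$ be a Brownian motion with an unknown bounded measurable drift, let $\gamma$ be the Wiener measure, and suppose again that $\inf_VG(c|\cdot)>0$. By Girsanov's formula, $\ln p$ is a bounded term plus a continuous martingale with bounded quadratic variation. This holds both under $\gamma$ and under the law of $X$. The exponential martingale inequality gives (U3) for any $m_n\ge C\sqrt{\ln n}$. So case i) applies for $1<b_1<3$.

**Example 3.** If only $\int_V(\rho^{-6}+\rho^7)\,\mathrm d\gamma<\infty$ is known, Markov's inequality gives (U3) with $\rho_\pm=n^{\pm1/5}$ and $m_n=\ln n$. The upper bound of case ii) then holds. We do not claim that it is optimal under this fixed moment condition.

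## CONCLUSION

For a covariate with a density relative to a known Gaussian measure satisfying (U1), smoothness beyond the Lipschitz order improves the uniform rate for the conditional mode. Under the overlap condition (U3), this remains true when the truncation depends on the covariate without any regularity. The optimal rate is $h^{\kappa b_1}$ in case i) and $h^{\kappa(b_1-(b_1-1)/a)}$ in case ii). The loss is due to uneven selection, since both cases allow the usable fraction of the sample to be polynomially small. Between these cases, Theorem 3.6 gives an upper bound whose sharpness we have not established. Adaptation to an unknown reference measure is also left open.

## APPENDIX

Throughout, $n$ is large, and $C$ denotes constants that depend only on the fixed parameters. Note that $(\ln n)^{-C}\le\varepsilon_n\le h^{b_1}$ and $(\ln n)^{b_1}\le D\le(\ln n)^C$. We use three elementary facts.

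If $\|P_ix\|_\gamma^2\le Ci$ for all $i\ge i_0$, summing over dyadic blocks of coordinates gives

$$\|x-P_ix\|\le Ci^{-(a-1)/2},\qquad i\ge i_0.\tag{6}$$

In particular, $\mathcal S$ is bounded.

If $R$ is the remainder of the Taylor expansion of $\varphi$ of degree $\ell$ at $z_0$, then

$$\|\nabla^iR(z)\|\le|\varphi|_{b_1}\|z-z_0\|^{b_1-i},\qquad0\le i\le\ell.\tag{7}$$

Finally, $E\|Z\|^2\le Ch^2$ and $\lambda_J\le Ch^2/\ln n$. Gaussian concentration of the norm then gives, for $1\le s\le C\ln n$,

$$(E\|Z\|^s)^{1/s}\le Ch,\qquad(E\|Z-P_DZ\|^s)^{1/s}\le C\big(D^{-(a-1)/2}+\sqrt{s\lambda_D}\big)\le C\varepsilon_n.\tag{8}$$

*Proof of Lemma 3.3.* Write $\|\cdot\|_s$ for the norm of $L^s(\nu_0)$. By (8), $\|\varphi-\varphi\circ P_D\|_{2m}\le C\varepsilon_n$. Let $R$ be the Taylor remainder of $\varphi\circ P_D$ at zero. We claim that there is a function $F$ of the first $D$ coordinates such that

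$$\|F\|_{2m}\le C\varepsilon_n,\qquad\inf_{\deg q\le k_n}\|R-F-q\|_2\le Ce^{-2m},\tag{9}$$

where $q$ ranges over polynomials in these coordinates.

Put $\omega=2\sqrt{m/k_n}$. We have $k_n\ge\ln n/(C\ln\ln n)$. If $\ell\omega>1$, then $\tau_n$ is bounded below, and $F=R$ satisfies (9) by (7) and (8).

Suppose now that $\ell\omega\le1$, so that $\omega^2\le C\tau_n$. Let $Z'$ be an independent copy of $Z$, and consider the Mehler operators $O_tu(z)=Eu(z\cos t+Z'\sin t)$. Define

$$F_1=\sum_{i=0}^\ell(-1)^i\binom\ell iO_{i\omega}R,\qquad F=F_1-O_\omega F_1 .$$

Up to sign, $\nabla F_1(z)$ is the expectation of the $\ell$th difference, with step $\omega$, of the function

$$t\mapsto\cos t\;\nabla R(z\cos t+Z'\sin t),\qquad t\in[0,1].$$

By the chain rule, (7) and the Hölder bound on $\nabla^\ell R$, the derivative of order $\ell-1$ of this function is $(b_1-\ell)$-Hölder with constant $C(\|z\|+\|Z'\|)^{b_1-1}$. Hence

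$$\|\nabla F_1(z)\|\le C\omega^{b_1-1}(\|z\|+h)^{b_1-1}.$$

Next we use the rotation argument of Maurey and Pisier [15]. Put $Z_t=Z\cos t+Z'\sin t$. For each $t$, the vector $Z_t$ and its derivative $\dot Z_t$ are independent copies of $Z$, and

$$F_1(Z_\omega)-F_1(Z)=\int_0^\omega\langle\nabla F_1(Z_t),\dot Z_t\rangle\,\mathrm dt .$$

Given $Z_t$, the integrand is centred Gaussian with variance at most $\lambda_J\|\nabla F_1(Z_t)\|^2$. The inequalities of Jensen and Minkowski, together with (8), give

$$\|F\|_{2m}\le C\omega\sqrt{m\lambda_J}\;(\omega h)^{b_1-1}\le Ch^{b_1}\omega^{b_1}\sqrt{m/\ln n}\le C\varepsilon_n .$$

The function $R-F$ is a fixed linear combination of the functions $O_{i\omega}R$ and $O_\omega O_{i\omega}R$, $1\le i\le\ell$. The operator $O_t$ multiplies the Hermite component of degree $k$ by $\cos^kt$. So the part of $R-F$ of degree above $k_n$ has $L^2$ norm at most

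$$C(\cos\omega)^{k_n}\|R\|_2\le Ce^{-k_n\omega^2/2}=Ce^{-2m}.$$

This proves (9).

Since $k_n\ge\ell$, we can now write $\varphi=q_0+F'+F''$, where $q_0$ is a polynomial of degree at most $k_n$ in the first $D$ coordinates, $\|F'\|_{2m}\le C'\varepsilon_n$ and $\|F''\|_2\le Ce^{-2m}$. In particular $\|q_0\|_2\le C$. As $n^{-2}\le e^{-2m}$, we may take $q_0$ in the net that defines $\mathcal Q$. With $C_0=eC'$,

$$E(|F'(Z)|-C_0\varepsilon_n)_+\le(C_0\varepsilon_n)^{1-2m}\|F'\|_{2m}^{2m}\le C_0\varepsilon_ne^{-2m}.$$

Clipping $q_0$ at $\pm M$ does not increase $|\varphi-q_0|$, and the lemma follows. □

*Proof of Lemma 3.4.* For $0<s\le\lambda$, the density of $\mathcal N(t,s)$ with respect to $\mathcal N(0,\lambda)$ has second moment

$$\frac{\lambda}{\sqrt{s(2\lambda-s)}}\exp\Big(\frac{t^2}{2\lambda-s}\Big)\le\sqrt{\lambda/s}\;e^{t^2/\lambda}.$$

By (U1), $\prod_{k\le J}\sqrt{\lambda_k/\lambda_J}\le e^{C_2J}$, where $C_2$ depends only on $\gamma$. We take $c_0=1/(20(C_2+A^2))$, so that

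$$\int\Big(\frac{\mathrm d\nu_w}{\mathrm d\gamma}\Big)^2\mathrm d\gamma\le e^{(C_2+A^2)J}\le n^{1/20},\qquad w\in W.\tag{10}$$

The summands of $\Gamma_n$ are bounded by $Cn^{1/8}/\varepsilon_n$. Since $|W_n|\le(C/\varepsilon_n)^D$, there are at most $\exp(3n^{1/8})$ choices of $(I,w,q,q',\sigma)$. By Hoeffding's inequality, all the differences $|\Gamma_n-\mathbf E\Gamma_n|$ are at most $n^{-1/4}$, except with probability at most

$$2\exp\big(3n^{1/8}-n^{1/4}\varepsilon_n^2/C\big)\le\exp(-n^{1/5}).$$

We work on this event and fix $I$ and $w$. Write $\hat q=\hat q_{I,w}$ and $\mathrm d\Pi=K_w\rho\,\mathrm d\gamma$. By (2),

$$\Gamma(q,q',\sigma):=\mathbf E\Gamma_n(q,q',\sigma)=\int_{\{\sigma(q'-q)>2\alpha\}}\big(\sigma(g_I-q)-\alpha\big)\,\mathrm d\Pi .$$

Lemma 3.3, applied to $g_I(w+\cdot)$, gives $q^*\in\mathcal Q_w$ such that $u=(|g_I-q^*|-\alpha)_+$ satisfies $\int u\,\mathrm d\nu_w\le Ce^{-2m}$. Since $u\le2M$, assumption (U3) yields

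$$U:=\int u\,\mathrm d\Pi\le C\rho_+e^{-2m}+2Mn^{-7/8}.$$

For all $q,q',\sigma$ we have

$$\Gamma(q^*,q',\sigma)\le U,\qquad\Gamma(q,q^*,\sigma)\ge\int\big(\sigma(q^*-q)-2\alpha\big)_+\mathrm d\Pi-U .$$

The second inequality uses $\sigma(g_I-q^*)+\alpha\ge-u$. By the definition of $\hat q$, we get $\Gamma(\hat q,q^*,\sigma)\le U+2n^{-1/4}$. Adding over the two signs,

$$\int(|\hat q-q^*|-2\alpha)_+\,\mathrm d\Pi\le4U+4n^{-1/4}.\tag{11}$$

Let $\mathcal E=V\cap\{\rho\ge\rho_-\}\cap\{\mathrm d\nu_w/\mathrm d\gamma\le n^{1/8}\}$. On $\mathcal E$ we have $\mathrm d\nu_w\le\rho_-^{-1}\mathrm d\Pi$. By (8), (10), (U3) and the inequalities of Markov and Cauchy–Schwarz,

$$\nu_w(\mathcal E^c)\le P(\|Z\|\ge r_0/2)+n^{(1/20-1)/2}+n^{1/20-1/8}\le C\varepsilon_n .$$

Combining this with (11), we obtain

$$\int(|\hat q-q^*|-2\alpha)_+\,\mathrm d\nu_w\le C\big(e^{-m}+n^{-1/20}+\varepsilon_n\big)\le C\varepsilon_n,$$

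because $m\ge(\ln\ln n)^2$. It remains to note that $|\hat q-g_I|\le3\alpha+u+(|\hat q-q^*|-2\alpha)_+$. □

*Proof of Lemma 3.5.* Put $\bar\Delta(z)=E\Delta(z+Z)$, so that $|\bar\Delta|_{b_1}\le2M$. Let $M'=2M+8\ell$. There are two steps.

**1.** We show that $|\bar\Delta(z)|\le Cv_n$ whenever

$$\operatorname{dist}(z,\mathcal S)\le Ch\qquad\text{and}\qquad\|P_iz\|_\gamma^2\le M'i\quad\text{for all }i\ge J.\tag{12}$$

Let $w=P_Jz$. For $i\ge1$, let $u_i$ be the part of $P_Dz$ with indices in $(2^{i-1}J,2^iJ]$. At most $C\ln\ln n$ of these blocks are nonzero, and

$$\|u_i\|_\gamma\le2^{i/2}\sqrt{M'J},\qquad\|u_i\|\le Ch\,2^{-i(a-1)/2}.$$

By (6), $w\in W$ and $\|z-P_Dz\|\le C\varepsilon_n$. Taylor's formula at $w$ gives

$$|\bar\Delta(z)|\le C\varepsilon_n+Ch^{b_1}+\sum_{k=1}^\ell\sum_{i_1,\dots,i_k}\big|\nabla^k\bar\Delta(w)[u_{i_1},\dots,u_{i_k}]\big|.\tag{13}$$

Fix a tuple $(i_1,\dots,i_k)$, and put $s=i_1+\dots+i_k$ and $\tilde u_l=2^{-i_l/2}u_{i_l}$. By the choice of $A$, the points $w+\sum_lt_l\tilde u_l$, $t\in[0,1]^k$, belong to $W$.

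Choose coefficients $a_0,\dots,a_\ell$ such that $\Lambda\phi:=\sum_ia_i\phi(i/\ell)$ equals $\phi'(0)$ for every polynomial $\phi$ of degree at most $\ell$. Apply $\Lambda$ in each variable $t_l$ to $\bar\Delta(w+\sum_lt_l\tilde u_l)$. By assumption, the result is $O(\varepsilon_n)$.

The Taylor polynomial at $w$ contributes exactly $\nabla^k\bar\Delta(w)[\tilde u_1,\dots,\tilde u_k]$ to this result. Since $\sum_ia_i=0$, we have $\Lambda\phi=\sum_ia_i\int_0^{i/\ell}\phi'$. The contribution of the remainder is thus bounded by a constant times the supremum of its mixed derivative $\partial_{t_1}\cdots\partial_{t_k}$. By (7), this is at most $Ch^{b_1-k}\prod_l\|\tilde u_l\|$.

We multiply by $2^{s/2}$ and also use the direct bound $2M\prod_l\|u_{i_l}\|$. This gives

$$\big|\nabla^k\bar\Delta(w)[u_{i_1},\dots,u_{i_k}]\big|\le C\min\big(\varepsilon_n2^{s/2},\,h^k2^{-s(a-1)/2}\big)+Ch^{b_1}2^{-s(a-1)/2}.$$

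The last terms add up to $O(h^{b_1})$. Each minimum is at most $\varepsilon_n^{1-1/a}h^{k/a}$, which is a weighted geometric mean of its two arguments. For $k=1$, the minima form two geometric series, and their sum is $O(\varepsilon_n^{1-1/a}h^{1/a})$. For $k\ge2$, their sum is at most

$$(C\ln\ln n)^k\varepsilon_n^{1-1/a}h^{k/a}=o(\varepsilon_n^{1-1/a}h^{1/a}).$$

So (13) is $O(v_n)$.

**2.** We remove the Gaussian smoothing by extrapolating in its variance, as in the simulation-extrapolation method [6]. Fix $x\in\mathcal S$ and put $\phi(t)=E\Delta(x+\sqrt t\,Z)$. Odd moments of $Z$ vanish. By (7) and (8), $\phi$ is therefore within $Ch^{b_1}$ of a polynomial of degree at most $\ell$ on $[0,\ell+1]$. Taking the difference of order $\ell+1$ with unit step, we get

$$|\Delta(x)|=|\phi(0)|\le C\max_{1\le t\le\ell+1}|\phi(t)|+Ch^{b_1}.$$

For $t\ge1$ we have $\phi(t)=E\bar\Delta(x+\sqrt{t-1}\,Z)$. Since $P(\chi_i^2>4i)\le e^{-i/2}$, the event

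$$\sum_{k\le i}\frac{\langle Z,e_k\rangle^2}{\min(\lambda_k,\lambda_J)}\le4i\quad\text{for all }i\ge J$$

has probability at least $1-Ce^{-J/2}$. On this event $\|Z\|\le Ch$ by (6), and $z=x+\sqrt{t-1}\,Z$ satisfies (12). Hence $|\phi(t)|\le Cv_n+Ce^{-J/2}\le Cv_n$. □

*Proof of Lemma 4.2.* Put $s=v^{1/b_2}$ and $t=y-\theta_0$. Since $H$ is odd, $f_\psi$ is a density with $\pi=1/2$ when $c_*$ and $v$ are small. Its normalized version is

$$g(y|x)=g_0(y)+c_*\psi(x)H(t/s).$$

The second term has norm at most $Cc_*$ as a function of $x$. For $x\in\mathcal S$, it has norm at most $Cc_*vs^{-b_2}=Cc_*$ as a function of $y$. This gives (U4).

Fix $x\in\mathcal S$ and put $\zeta=c_*\psi(x)/s$. As $b_2\ge j$, we have $|\zeta|\le Cc_*s^{j-1}$. The polynomial $Q(t)=c_3-c_4t^j+\zeta t$ is maximal at the point $t_*$ given by $jc_4t_*^{j-1}=\zeta$, and $|t_*|\le s/4$ for small $c_*$. By uniform convexity of $t^j$, there is $c_5>0$, depending only on $c_4$ and $j$, such that

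$$Q(t_*)-Q(t)=c_4\big(t^j-t_*^j-jt_*^{j-1}(t-t_*)\big)\ge c_5|t-t_*|^j .$$

For $|t|\le s/2$ we have $g(y|x)=Q(t)$. For $|t|>s/2$,

$$|g(y|x)-Q(t)|\le C|\zeta||t|\le Cc_*|t-t_*|^j .$$

So for small $c_*$, assumption (U5) holds with $M\ge2/c_5$ and $\theta(x)=\theta_0+t_*$. At $x^\circ$, the shift $t_*$ is at least a positive multiple of $(v/s)^{1/(j-1)}=v^\kappa$. The statement about $f_0$ is immediate. □

*Proof of Lemma 4.3.* Put $\epsilon=r^{b_1}$. Since $b_1>1$, we have $\epsilon=o(v)$.

**1. The signal.** Let $D'$ be the smallest integer with $4\sqrt{\lambda_{D'}\ln n}\le\epsilon$. Then

$$\sqrt{D'\lambda_{D'}}\asymp\big(\epsilon/\sqrt{\ln n}\big)^{1-1/a}\asymp v .$$

Let $e^\circ$ be the unit vector in the direction of $(P_{2D'}-P_{D'})x^\circ$, and put $\psi_0(x)=\sin\langle x,e^\circ\rangle$. By (U2), $|\psi_0|\le Cv$ on $\mathcal S$. By the choice of $x^\circ$, $\psi_0(x^\circ)\ge v/C$. Under $\gamma$, the variance of $\langle x,e^\circ\rangle$ is at most $\lambda_{D'}$. Hence the set $\{|\psi_0|>\epsilon/2\}$ has measure at most $2n^{-2}$. This is the exceptional set in b).

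**2. The random bumps.** We use Matérn's thinning rule [13]. Let $\mathcal Z$ be a maximal $r$-separated subset of $P_K\mathcal F$. Give each $z\in\mathcal Z$ a uniform mark and a symmetric sign $\sigma_z$, all independent. Call $z$ active if its mark is smaller than that of every other point of $\mathcal Z$ within distance $4r$.

A ball of radius $4r$ contains at most $9^K$ points of $\mathcal Z$, by comparison of volumes. So each point is active with probability at least $9^{-K}$. Active points are more than $4r$ apart. Define

$$\psi(x)=\psi_0(x)+\epsilon\sum_{z\text{ active}}\sigma_z\,\beta\Big(\frac{P_Kx-z}{r}\Big).$$

The bumps have disjoint supports. The derivative of order $i\le\ell+1$ of the second term is thus bounded by $Cr^{b_1-i}$, where $C$ does not depend on $K$. Using the orders $\ell$ and $\ell+1$ for the Hölder quotient, we get $|\psi|_{b_1}\le C$. Since $|\psi-\psi_0|\le\epsilon=o(v)$, condition (5) holds. Moreover $E\psi(x)=\psi_0(x)$.

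**3. The selection probability.** Put $\sigma(x)=\sigma_z$ if $P_Kx$ is within distance $r$ of an active point $z$, and $\sigma(x)=0$ otherwise. By maximality of $\mathcal Z$, we have $u(x):=P(\sigma(x)\ne0)\ge9^{-K}$. Let $u_0=9^{-K}/4$. If $|\psi_0(x)|\le\epsilon/2$, define

$$B(x)=u_0+\frac{2u_0|\psi_0(x)|}{u(x)\,(\epsilon-|\psi_0(x)|)}\,1_{\{\sigma(x)\psi_0(x)<0\}}.$$

Otherwise put $B(x)=u_0$. The fraction is at most $1/2$, which completes the proof of a).

Suppose that $0<|\psi_0(x)|\le\epsilon/2$. The event in the indicator has probability $u(x)/2$, and on it $\psi(x)=-(\epsilon-|\psi_0(x)|)\operatorname{sgn}\psi_0(x)$. Therefore

$$E[B(x)\psi(x)]=u_0\psi_0(x)-u_0|\psi_0(x)|\operatorname{sgn}\psi_0(x)=0 .$$

If $\psi_0(x)=0$, the expectation is $u_0E\psi(x)=0$. This proves b).

Finally, $(\psi(x),B(x))$ depends only on the marks and signs of the points within distance $6r$ of $P_Kx$. This proves c). □
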